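\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{The exact worst-case error in approximating the inverse of a diagonally dominant matrix with positive elements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $T=(t_{i,j})$ be a row diagonally dominant matrix of order $n\ge 3$ whose off-diagonal elements lie in $[m,M]$, $m>0$, and whose dominance margins lie in $[0,\delta]$. Let $S$ be the diagonal matrix with elements $1/t_{i,i}$. We determine the exact maximum of the entrywise error $\max_{i,j}|(T^{-1}-S)_{i,j}|$ for all $n,m,M,\delta$, both with and without symmetry. For symmetric matrices the maximizer is unique up to relabeling, and the best bound valid for all $\delta$ is $M/\{(n-2)m[(n-2)m+2M]\}$. Without symmetry, and with $\kappa=M/m$, the maximum has order $m^{-1}\min\{\kappa^{3/2}/n^2,1/n\}$ when $\kappa\le n-1$, and equals $\kappa/[2m(n-1)(n-2)]$ when $\kappa\ge n-1$.
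\end{abstract}

\section{Introduction}

Fix $n\ge3$, $0<m\le M$ and $0\le\delta<\infty$. This paper concerns the $n\times n$ matrices $T=(t_{i,j})$ with
\begin{equation}\label{class}
m\le t_{i,j}\le M\quad(i\ne j),\qquad
0\le\Delta_i:=t_{i,i}-\sum_{j\ne i}t_{i,j}\le\delta\quad(i=1,\dots,n),
\end{equation}
and the approximation of $T^{-1}$ by
\[
S=\operatorname{diag}(1/t_{1,1},\dots,1/t_{n,n}).
\]
The error is measured in the norm $\|A\|=\max_{i,j}|a_{i,j}|$. We compute the largest value of $\|T^{-1}-S\|$ over the symmetric matrices satisfying \eqref{class} (Theorem~\ref{sym}) and over all matrices satisfying \eqref{class} (Theorem~\ref{nonsym}). No relation between $n$ and $M/m$ is required.

Approximations of this kind were given by Simons and Yao \cite{SY} for negative off-diagonal elements, and by Yan and Xu \cite{YX} for symmetric $T$ with $\delta=0$. They are used to invert the Fisher information matrix of the $\beta$-model for networks \cite{YXclt,Wilks}. Our starting point is the theorem of Yan \cite{Yan}. For symmetric $T$ and $\delta=M$, it states that
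\begin{equation}\label{yan}
\|T^{-1}-S\|\le\frac{M}{m^2(n-1)^2C(m,M)},
\end{equation}
provided that an explicit quantity $C(m,M)<2(n-2)m/[nM+(n-2)m]$ is positive. (Symmetry is implicit in \cite{Yan}.) The right side is at least of order $M^2/(m^3n^2)$, and Yan asked whether it can be lowered.

The other closely related result is due to Hillar, Lin and Wibisono \cite{HLW}, who found the sharp bound on the maximum absolute row sum of $T^{-1}$ for symmetric $T$. As we explain in Section~3, their theorem already implies the correct order of $\|T^{-1}-S\|$ in the symmetric case, although the resulting bound is never attained. What Theorem~\ref{sym} adds is the exact value and the extremal matrix. Their theorem fails without symmetry, and in that case we know of no earlier determination even of the order of the error.

\section{Exact bounds on the approximation error}

We use the notation
\[
N=n-2,\quad \kappa=\frac Mm,\quad w=\kappa-1,\quad
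L=2+2(n-3)\kappa+\frac{\delta}{m},\quad \mu=\kappa-\frac NL .
\]
Since $L=2N+2(N-1)w+\delta/m\ge 2N$, we have
\begin{equation}\label{murange}
\kappa/2\le\kappa-1/2\le\mu<\kappa .
\end{equation}

\begin{theorem}\label{sym}
Let $n\ge 3$ and let $T$ be a symmetric matrix satisfying \eqref{class}. Then
\[
\|T^{-1}-S\|\le E_{\rm sym}:=\frac{\mu}{mN(N+2\mu)} .
\]
Equality holds if and only if, after a simultaneous permutation of rows and columns,
\begin{equation}\label{extremal}
t_{1,2}=M,\quad t_{1,k}=t_{2,k}=m,\quad t_{k,l}=M,\quad
\Delta_1=\Delta_2=0,\quad\Delta_k=\delta
\end{equation}
for all $k\ge3$ and all $l\ge 3$ with $l\ne k$.
\end{theorem}

For matrices that need not be symmetric, define
\[
\nu_0=\mu+\frac{\kappa w}{L},\qquad
\nu_r=\frac{N[N+(2N+1)w+rw^2]}{2[N^2+r(r-1)w]}\quad(r=1,\dots,N),\qquad
\nu=\max_{0\le r\le N}\nu_r .
\]

\begin{theorem}\label{nonsym}
Let $n\ge3$. The maximum of $\|T^{-1}-S\|$ over all matrices satisfying \eqref{class} is
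\[
E:=\begin{cases}
\dfrac{\nu}{mN(n-1-\kappa+2\nu)}, & \kappa\le n-1,\\[3ex]
\dfrac{\kappa}{2mN(n-1)}, & \kappa\ge n-1 .
\end{cases}
\]
\end{theorem}

Both proofs work with a single column of $T^{-1}$ and with the identity
\begin{equation}\label{row}
(Tx)_i=\sum_{k\ne i}t_{i,k}(x_i+x_k)+\Delta_ix_i .
\end{equation}
As in \cite{SY,YX,Yan}, we compare equations at extreme coordinates, but we apply this idea to $T^{-1}$ itself rather than to a recursion for the error. The following lemma locates the largest error. It refines the classical fact that each column of the inverse of a row diagonally dominant matrix is dominated by its diagonal element.

\begin{lemma}\label{locate}
A matrix $T$ satisfying \eqref{class} with $n\ge 3$ is nonsingular. If $x$ is the $j$th column of $T^{-1}$ and $y=\max_{k\ne j}|x_k|$, then
\[
0<y<x_j,\qquad -y\le x_k<y\quad(k\ne j),\qquad |x_j-1/t_{j,j}|\le y .
\]
In particular, $\|T^{-1}-S\|=\max_{i\ne j}\{-(T^{-1})_{i,j}\}$.
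\end{lemma}

\begin{proof}
Suppose that $Tv=0$ with $v\neq0$, and let $|v_i|$ be maximal. By \eqref{row}, $v_k=-v_i$ for all $k\ne i$. Every coordinate then has maximal modulus, so $v_k=-v_l$ whenever $k\ne l$. This is impossible for $n\ge3$.

Now take $j=1$. We have $y>0$, since otherwise $(Tx)_2=0$ would force $x=0$. Let $k\ne1$ be any index with $x_k=\epsilon y$, $\epsilon=\pm1$. Multiplying $(Tx)_k=0$ by $\epsilon$ gives
\begin{equation}\label{eps}
t_{k,1}(y+\epsilon x_1)+\sum_{l\ne1,k}t_{k,l}(y+\epsilon x_l)+\Delta_ky=0 .
\end{equation}
All terms after the first are nonnegative, so $\epsilon x_1\le-y$. If $x_1\le -y$, then \eqref{row} gives $(Tx)_1\le0$, which is false. Hence $\epsilon=-1$, and so $x_l<y$ for every $l\ne1$. The sum in \eqref{eps} is therefore positive, and $x_1>y$. Finally,
\[
|x_1-1/t_{1,1}|=\Big|\sum_{k\ne1}t_{1,k}x_k\Big|\Big/t_{1,1}\le y. \qedhere
\]
\end{proof}

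In the rest of this section we replace $(T,M,\delta)$ by $(T,M,\delta)/m$ in the proofs, so that $m=1$. To prove the upper bounds we use Lemma~\ref{locate} and relabel the indices so that the first column $x$ of $T^{-1}$ satisfies
\begin{equation}\label{setup}
y:=-x_2=\|T^{-1}-S\|>0,\qquad z:=x_1+x_2>0,\qquad -y\le x_k<y\quad(k\ge3).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{sym}]
Following \cite{HLW}, we split off the matrix $NI_n+\one\one^\top$. Put $b_{i,k}=t_{i,k}-1\in[0,w]$ for $i\ne k$, and $s=\sum_{k=1}^nx_k$. Then \eqref{row} becomes
\begin{equation}\label{row2}
(Tx)_i=Nx_i+s+\sum_{k\ne i}b_{i,k}(x_i+x_k)+\Delta_ix_i .
\end{equation}
For $k\ge3$ let $p_k=b_{1,k}(x_1+x_k)$ and $q_k=b_{2,k}(y-x_k)$, and set
\[
P=\sum_{k\ge3}p_k+\Delta_1x_1,\qquad Q=\sum_{k\ge3}q_k+\Delta_2y .
\]
All these numbers are nonnegative by \eqref{setup}. Since $b_{1,2}=b_{2,1}$, the equations $(Tx)_1=1$ and $(Tx)_2=0$ read
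\begin{equation}\label{tworows}
N(y+z)+s+b_{1,2}z+P=1,\qquad Ny=s+b_{1,2}z-Q .
\end{equation}
Eliminating $s$ gives
\begin{equation}\label{eta}
\eta:=\frac1N-2y=z+\frac{P+Q}{N}\ \ge\ z>0 .
\end{equation}

We use the remaining rows to bound $s$. Let $H$ be the symmetric $N\times N$ matrix, indexed by $3,\dots,n$, with
\[
(Hv)_k=(N+\Delta_k)v_k+\sum_{l\ge3,\ l\ne k}b_{k,l}(v_k+v_l).
\]
It is strictly diagonally dominant with positive diagonal, hence positive definite. Put $g=H^{-1}\one$ and $\gamma=\one^\top g>0$. The equation $(Hg)_k=1$ at a coordinate of maximal modulus gives
\begin{equation}\label{varah}
\max_k|g_k|\le1/N,
\end{equation}
which is an instance of Varah's bound \cite{Varah}. Moreover,
\begin{equation}\label{total}
\one^\top H\one\le N[N+2(N-1)w+\delta]=N(L-N).
\end{equation}
The Cauchy--Schwarz inequality gives $N^2\le\gamma\,\one^\top H\one$. Thus $\gamma\ge N/(L-N)$, that is,
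\begin{equation}\label{gamma}
\frac1{1+\gamma}\le1-\frac NL .
\end{equation}
Write $\tilde x=(x_3,\dots,x_n)^\top$. By \eqref{row2} and symmetry, the equations $(Tx)_k=0$, $k\ge3$, say that $H\tilde x+s\one=q-p$. We multiply by $g^\top$ and use $g^\top H\tilde x=\one^\top\tilde x=s-z$. With \eqref{varah}, this gives
\[
(1+\gamma)s=z+g^\top(q-p)\le z+\frac{P+Q}{N}=\eta .
\]
Inserting this in the second equation of \eqref{tworows}, and using \eqref{eta} and \eqref{gamma}, we obtain
\begin{equation}\label{chain}
Ny=b_{1,2}z+\frac{z+g^\top(q-p)}{1+\gamma}-Q
\le\Big(b_{1,2}+\frac1{1+\gamma}\Big)\eta\le\mu\eta .
\end{equation}
As $\eta=1/N-2y$, it follows that $y\le\mu/[N(N+2\mu)]$.

Suppose that equality holds. The last inequality of \eqref{chain} forces $b_{1,2}=w$ and equality in \eqref{total}. Hence $\Delta_k=\delta$ for $k\ge3$, and $b_{k,l}=w$ for distinct $k,l\ge3$. The first inequality of \eqref{chain} forces $wz=w\eta$ and $z+g^\top(q-p)=\eta$. If $w>0$, the former gives $z=\eta$. If $w=0$, then $p=q=0$ and the latter gives $z=\eta$. In either case $P=Q=0$. Since $x_1$, $y$, $x_1+x_k$ and $y-x_k$ are positive, we get $\Delta_1=\Delta_2=0$ and $b_{1,k}=b_{2,k}=0$ for $k\ge 3$. This is \eqref{extremal}.

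Conversely, let $T$ be given by \eqref{extremal}, let $x$ be the first column of $T^{-1}$, and put $y=-x_2$ and $z=x_1+x_2$. The identities above do not depend on the inequalities in \eqref{setup}. Here $p=q=0$, $P=Q=0$, $b_{1,2}=w$ and $H\one=(L-N)\one$. So \eqref{gamma} and \eqref{chain} are equalities, and $-(T^{-1})_{2,1}=E_{\rm sym}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{nonsym}]
Let $\sigma=\sum_{k\ge3}(x_k+y)\ge0$. By \eqref{row} and \eqref{setup}, the equations $(Tx)_1=1$ and $(Tx)_2=0$ imply
\begin{equation}\label{basic}
c:=(n-1)z+\sigma\le1,\qquad 2Ny\le\kappa z+\sigma .
\end{equation}
If $\kappa\ge n-1$, then $2Ny\le\kappa c/(n-1)\le\kappa/(n-1)$, which is the asserted upper bound. If $\kappa\le n-1$, we use the consequence
\begin{equation}\label{basic2}
2Ny+(n-1-\kappa)z\le1
\end{equation}
of \eqref{basic}. The upper bound then follows once we prove
\begin{equation}\label{claim}
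Ny\le\nu z .
\end{equation}

We prove \eqref{claim} by placing $x$ in a polytope and checking its vertices. (A reduction to vertices, carried out in the space of matrices, also appears in \cite{HLW}.) Relabel $3,\dots,n$ so that $x_3=\max_{k\ge2}x_k$. Let $K$ be the set of $u\in\mathbb R^n$ such that
\begin{enumerate}
\item[(a)] $\sum_{k\ge2}(u_1+u_k)=c$;
\item[(b)] $\kappa(u_1+u_2)+\sum_{k\ge3}(u_2+u_k)\ge0$;
\item[(c)] $(Tu)_3=0$;
\item[(d)] $u_2\le u_3$, and $u_2\le u_k\le u_3$ for $k\ge4$.
\end{enumerate}
By \eqref{basic}, $x\in K$.

Let $u\in K$. Since $c>0$, (a) and (d) give $u_1+u_3>0$. If $u_2+u_3\ge0$, then (d) and \eqref{row} would give $(Tu)_3>0$. Hence $u_2+u_k<0$ for all $k\ge2$, and (b) yields $u_1+u_2>0$. It follows that $u_1>0$ and, by (a) and (d), that $0<u_1+u_k\le c$ for $k\ge2$. Using (b) once more, we get $0\le\kappa c+2N(c-u_1)$. Thus $K$ is bounded. Writing
\[
Y=-u_2>0,\qquad Z=u_1+u_2>0,
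\]
it suffices to verify the linear inequality $NY\le\nu Z$ at each vertex $u$ of $K$.

If $u_2=u_3$, then $u_k=-Y$ for all $k\ge2$. In this case (b) and \eqref{murange} give $NY\le\kappa Z/2\le\nu Z$.

Suppose that $u_2<u_3$. At least $n$ constraints are active at a vertex, and at most $n-3$ of those in (d) can be active. Therefore (b) is an equality, and each $u_k$ with $k\ge4$ equals $u_2$ or $u_3$. Put $a=u_3$ and $h=Y-a>0$. Among $u_2,\dots,u_n$, let $r$ coordinates equal $-Y$ and let $\ell=N+1-r$ coordinates equal $a$. Then $1\le r\le N$, and equality in (b) says that
\begin{equation}\label{v1}
\ell h=\kappa Z-2(r-1)Y .
\end{equation}
Let $\theta_r=2(N-r)w+\delta$. Put $\theta=0$ if $a\ge0$, and $\theta=\theta_r$ if $a<0$. Bounding each term of \eqref{row} from below according to its sign, we deduce from (c) that
\begin{equation}\label{v2}
0\ge(Y+Z+a)-r\kappa h+[2(\ell-1)+\theta]a=Z+(2\ell+\theta)Y-Bh,
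\end{equation}
where $B=r\kappa+2\ell-1+\theta=N+\ell+rw+\theta$. We multiply \eqref{v2} by $\ell$ and substitute \eqref{v1}, obtaining
\[
[\ell(2\ell+\theta)+2(r-1)B]\,Y\le(\kappa B-\ell)Z .
\]
Since $r-1=N-\ell$, this simplifies to
\begin{equation}\label{R}
Y\le R(r,\theta)Z,\qquad
R(r,\theta):=\frac{N+(2N+1)w+rw^2+\kappa\theta}{2N^2+2r(r-1)w+(N+r-1)\theta}.
\end{equation}
For $\theta=0$ we have $NR(r,0)=\nu_r$. For $\theta=\theta_r$, the numerator is positive and is affine in $r$ with slope $w^2-2\kappa w\le0$. The denominator equals $2N^2+2N(N-1)w+(N+r-1)\delta$, which is nondecreasing in $r$. As $\theta_1=L-2N$, we find
\[
NR(r,\theta_r)\le NR(1,\theta_1)=\frac{\kappa L-N+w+w^2}{L}=\nu_0 .
\]
This proves \eqref{claim}, and with it the upper bound.

It remains to construct matrices attaining the bound. For $1\le r\le n-1$, let $I=\{2,\dots,r+1\}$ and $J=\{r+2,\dots,n\}$. Define $T_r$ by
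\[
t_{i,1}=\kappa\quad(i\in I),\qquad t_{j,i}=\kappa\quad(j\in J,\ i\in I),
\]
with all other off-diagonal elements equal to $1$ and all margins $\Delta_k$ equal to $0$. Define $T_0$ in the same way as $T_1$, except that $t_{j,k}=\kappa$ for distinct $j,k\in J$ and $\Delta_j=\delta$ for $j\in J$.

Each of these matrices satisfies \eqref{class} and is invariant under permutations within $I$ and within $J$. The first column $x$ of its inverse is therefore constant on $I$ and on $J$. Put $y=-x_2$, $z=x_1+x_2$ and $\sigma=\sum_{k\ge3}(x_k+y)$. Rows $1$ and $2$ show that \eqref{basic} and \eqref{basic2} hold with equality.

For $T_{n-1}$ we have $\sigma=0$, so $y=\kappa/[2N(n-1)]$. This settles the case $\kappa\ge n-1$. For $T_r$ with $0\le r\le N$, rows $2$ and $n$ give \eqref{v1} and \eqref{v2} with equality for $(Y,Z,a)=(y,z,x_n)$. The parameters in these equations are $(r,0)$ if $r\ge1$, and $(1,\theta_1)$ if $r=0$. Hence \eqref{R} is an equality and $Ny=\nu_rz$. When $\kappa\le n-1$, choosing $r$ with $\nu_r=\nu$ gives $y=E$.
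\end{proof}

The size of the two maxima can be read off from these formulas. We write $A\asymp B$ if $A/B$ lies between two positive absolute constants.

\begin{corollary}\label{cor}
{\rm (i)} Uniformly in $n\ge3$, $m$, $M$ and $\delta$,
\[
mE_{\rm sym}\asymp\min\Big\{\frac{\kappa}{n^2},\frac1n\Big\},\qquad
mE\asymp\begin{cases}
\min\{\kappa^{3/2}/n^2,\ 1/n\}, & \kappa\le n-1,\\
\kappa/n^2, & \kappa\ge n-1.
\end{cases}
\]
{\rm (ii)} If $m$, $M$ and $\delta$ are fixed and $n\to\infty$, then
\[
mn^2E_{\rm sym}\to\kappa-\frac1{2\kappa},\qquad
mn^2E\to\max\Big\{\kappa-\frac1{2\kappa},\ \frac{2\kappa-1+\sqrt{\kappa^3+\kappa^2-\kappa}}4\Big\}.
\]
\end{corollary}

\begin{proof}
(i) The estimate for $E_{\rm sym}$ follows from \eqref{murange}, and the estimate for $E$ is immediate when $\kappa\ge n-1$. Let $\kappa\le n-1$, so that $w\le N$. Since $2\nu\ge\kappa$, the number $n-1-\kappa+2\nu$ lies between $\max\{n-1,2\nu\}$ and $n+2\nu$. It is therefore enough to show that $\nu\asymp\kappa^{3/2}$.

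We have $\kappa/2\le\nu_0\le3\kappa/2$. For $1\le r\le N$, the arithmetic--geometric mean inequality gives
\[
\nu_r\le\frac{N+(2N+1+w)w}{2N}+\frac{N(r-1)w^2}{2[N^2+(r-1)^2w]}
\le\frac12+2w+\frac{w^{3/2}}4 .
\]
Thus $\nu\le3\kappa^{3/2}$. If $w\le1$, the lower bound follows from $\nu\ge\kappa/2$. If $1\le w\le N$, take $r=\lceil N/\sqrt w\,\rceil$. Then $1\le r\le N$ and $r(r-1)w\le2N^2$, so $\nu_r\ge w^{3/2}/6\ge(\kappa/2)^{3/2}/6$.

(ii) Both $\mu$ and $\nu_0$ tend to $\kappa-1/(2\kappa)$. Uniformly in $1\le r\le N$,
\[
\nu_r=f(r/N)+O(1/n),\qquad f(t)=\frac{1+2w+w^2t}{2(1+wt^2)} .
\]
If $w=0$, then $f=1/2$. If $w>0$, then $f'(t)$ has the sign of $w-2(1+2w)t-w^2t^2$, so the maximum $\lambda$ of $f$ on $[0,1]$ is attained in the interior. The quadratic $2\lambda(1+wt^2)-(1+2w+w^2t)$ then has a double root, which gives $16\lambda^2-8(1+2w)\lambda-w^3=0$. The positive solution is $\lambda=(2\kappa-1+\sqrt{\kappa^3+\kappa^2-\kappa})/4$. The limits now follow from the two theorems.
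\end{proof}

\section{Discussion}

Since $\mu$ increases to $\kappa$ as $\delta\to\infty$, Theorem~\ref{sym} shows that every symmetric diagonally dominant matrix of order $n\ge3$ with positive diagonal and off-diagonal elements in $[m,M]$ satisfies
\begin{equation}\label{simple}
\|T^{-1}-S\|<\frac{M}{(n-2)m\,[(n-2)m+2M]} .
\end{equation}
No smaller bound holds for all values of the margins. The right side of \eqref{simple} is at most $\kappa/(mNn)$. The right side of \eqref{yan}, whenever that bound applies, is at least $\kappa(\kappa+1)/[2mN(n-1)]$. Thus Theorem~\ref{sym} removes the condition $C(m,M)>0$ and lowers \eqref{yan} by a factor of more than $(\kappa+1)/2$. The choice $\delta=M$ answers the question in \cite{Yan} exactly, and the choice $\delta=0$ covers the balanced matrices that arise in the $\beta$-model.

We next compare with \cite[Theorem~1.1]{HLW}. It states that, for symmetric $T$ as above, every absolute row sum of $T^{-1}$ is at most $(3n-4)/[2m(n-1)(n-2)]$. We have $T^{-1}-S=-T^{-1}(TS-I_n)$, and the elements of $TS-I_n$ lie in $[0,\kappa/(N+\kappa)]$. Hence
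\[
\|T^{-1}-S\|\le\frac{3n-4}{2(n-1)}\cdot\frac{\kappa}{mN(N+\kappa)} .
\]
This bound has the same order as $E_{\rm sym}$, but it exceeds the right side of \eqref{simple} for all values of the parameters. For fixed $m$, $M$ and $\delta$, its ratio to $E_{\rm sym}$ tends to $3\kappa^2/(2\kappa^2-1)\in(3/2,3]$.

Corollary~\ref{cor} shows how much symmetry matters. When $\kappa\le n^{2/3}$, dropping symmetry raises the order of the worst error from $M/(m^2n^2)$ to $M^{3/2}/(m^{5/2}n^2)$. Even the latter improves on the order $M^2/(m^3n^2)$ in \eqref{yan}. As $M\to\infty$ with $n$ and $m$ fixed, $E_{\rm sym}$ stays below $1/(2mN)$, whereas $E$ grows linearly in $M$. Such growth was seen in a $3\times3$ example in \cite[Remark~1.2]{HLW}. That example has $m=1$ and an inverse with an off-diagonal element $-\kappa/4$, so Theorem~\ref{nonsym} shows that it is extremal when $\kappa\ge2$.

Finally, by Lemma~\ref{locate} the largest error is always attained off the diagonal. So for every $T$ satisfying \eqref{class}, no diagonal matrix is closer to $T^{-1}$ than $S$ in the norm $\|\cdot\|$. The values $E_{\rm sym}$ and $E$ are therefore the best worst-case errors achievable by any diagonal approximation.

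\begin{thebibliography}{9}

\bibitem{HLW}
C.~J. Hillar, S.~Lin and A.~Wibisono.
Inverses of symmetric, diagonally dominant positive matrices and applications.
arXiv:1203.6812.

\bibitem{SY}
G.~Simons and Y.-C. Yao.
Approximating the inverse of a symmetric positive definite matrix.
\emph{Linear Algebra Appl.} 281 (1998), 97--103.

\bibitem{Varah}
J.~M. Varah.
A lower bound for the smallest singular value of a matrix.
\emph{Linear Algebra Appl.} 11 (1975), 3--5.

\bibitem{Yan}
T.~Yan.
Approximating the inverse of a diagonally dominant matrix with positive elements.
arXiv:1902.00668.

\bibitem{Wilks}
T.~Yan, Y.~Li, J.~Xu, Y.~Yang and J.~Zhu.
Wilks' theorems in the $\beta$-model.
arXiv:2211.10055.

\bibitem{YX}
T.~Yan and J.~Xu.
Approximating the inverse of a balanced symmetric matrix with positive elements.
arXiv:1202.1058.

\bibitem{YXclt}
T.~Yan and J.~Xu.
A central limit theorem in the $\beta$-model for undirected random graphs with a diverging number of vertices.
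\emph{Biometrika} 100 (2013), 519--524.

\end{thebibliography}

\end{document}
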